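\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathscr{F}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pall}{\mathcal{P}_{\mathrm{all}}}

\title{How many parameters does a discriminator need?\\
Optimal detection boundaries of two-sample tests\\ based on integral probability metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sample test based on an integral probability metric (IPM) is specified by a class of discriminators and a threshold. We determine, up to logarithmic factors, the best detection boundary that such a test can attain with $V$ discriminator parameters and $n$ observations in dimension $d$, when separation is measured by the $\beta$-H\"older IPM. Until it meets the minimax rate, this boundary is $(n\sqrt V)^{-\beta/d}$ for arbitrary distributions, $n^{-\beta/d}V^{-1/2}$ for bounded densities, and $(nV)^{-(s+\beta)/(2s+d)}$ for densities of smoothness $s\ge d/4$. The lower bounds hold for every discriminator class of the given size, including ReLU and PReLU networks, and for every threshold computed from the pooled sample, including the permutation threshold. The upper bounds are attained by permutation tests. It follows that minimax optimality requires polynomially many parameters exactly when $\beta<d/2$, and we identify the exponent. For bounded densities, $\sqrt n$ parameters always suffice, and at $\beta=d/4$ they are necessary.
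\end{abstract}

\section{Introduction}

The two-sample problem asks whether two independent data sets have a common distribution. Let $X_1,\dots,X_n\sim\rP$ and $Y_1,\dots,Y_n\sim\rQ$ be independent observations in the unit ball $\mathbb B^d$, with empirical measures $\widehat\rP_n$ and $\widehat\rQ_n$. A class $\F$ of discriminators defines the integral probability metric
\[
D_\F(\rP,\rQ)=\sup_{f\in\F}\Big|\int f\,d(\rP-\rQ)\Big|,
\]
and a $D_\F$-TST rejects when $D_\F(\widehat\rP_n,\widehat\rQ_n)$ is large. Kernel, Wasserstein and neural network tests are of this form (Gretton et al., 2012; Wang et al., 2023). The detection boundary of a test is the smallest order of $\kappa_n$ at which it is uniformly consistent for
\[
\mathbb H_0:\rP=\rQ\qquad\text{vs.}\qquad \mathbb H_1(\kappa_n):D_\beta(\rP,\rQ)\ge\kappa_n ,
\]
where $D_\beta$ is the IPM of the $\beta$-H\"older ball.

Park and Kim (2026) showed that a single PReLU neuron attains $n^{-\beta/(d+3)}\vee n^{-1/2}$ up to a logarithm. This is minimax optimal when $\beta>(d+3)/2$. They attributed the loss for smaller $\beta$ to the simplicity of their class, and proposed to look for classes between the parametric and the nonparametric ones. The underlying question is how much power a discriminator of a given size can provide.

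We answer this question up to logarithmic factors. Table~\ref{tab} gives the optimal boundary $r(n,V)$ over all discriminator classes of size $V$, in three models. Size is defined in Section~\ref{sec:def}. It is at most the number of bits that index the class, and for networks of bounded depth it is at most the number of parameters times a logarithm.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Model & Optimal boundary $r(n,V)$ & Critical size $V^*$ ($\beta<d/2$)\\
\midrule
All distributions & $(n\sqrt V)^{-\frac\beta d}\vee n^{-\frac{3\beta}{2d}}\vee n^{-\frac12}$ & $n^{1\wedge(\frac d\beta-2)}$\\
Bounded densities & $n^{-\frac\beta d}V^{-\frac12}\vee n^{-\frac{2\beta}{d}}\vee n^{-\frac12}$ & $n^{\frac{2\beta}d\wedge(1-\frac{2\beta}d)}$\\
$s$-smooth densities, $s\ge\frac d4$ & $(nV)^{-\frac{s+\beta}{2s+d}}\vee n^{-\frac{2(s+\beta)}{4s+d}}\vee n^{-\frac12}$ & $n^{\frac d{4s+d}\wedge\frac{d-2\beta}{2s+2\beta}}$\\
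\bottomrule
\end{tabular}
\caption{The last two terms of $r(n,V)$ form the minimax rate $r(n,\infty)$. The first term reaches it at $V=V^*$.}
\label{tab}
\end{table}

The contributions are the following.
\begin{itemize}
\item No $D_\F$-TST of size $V$ improves on $r(n,V)$, even with a permutation threshold (Theorem~\ref{thm:lower}). In particular, no fixed PReLU architecture is minimax optimal when $\beta<d/2$.
\item Permutation tests with at most $2^V$ discriminators attain $r(n,V)$, without knowledge of $\beta$ or $s$ (Theorem~\ref{thm:upper}).
\item For the classical problem of separating smooth densities in $L_1$, minimax optimality takes $n^{d/(4s+d)}$ parameters (Corollary~\ref{cor}). This is the square root of the number of bins in the optimal chi-square test.
\end{itemize}

Section~\ref{sec:pre} fixes notation and reviews earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

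\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The H\"older norm of a function is the sum of the sup norms of its derivatives up to order $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-H\"older seminorms of its top derivatives. Let $\mathscr H^{\beta,d}$ be the unit ball of this norm on $\mathbb B^d$, and let $D_\beta=D_{\mathscr H^{\beta,d}}$.

We use three models of distributions on $\mathbb B^d$. The model $\Pall$ contains all of them. The model $\mathcal P_0$ contains those with a density bounded by $L$. For $s>0$, the model $\mathcal P_s$ contains those whose density, extended by zero, has $s$-H\"older norm at most $L$ on $\mathbb R^d$. The radius $L$ is any constant above a threshold $L_0(d,s)$.

Discriminator classes are uniformly bounded and do not depend on the data, and their suprema are assumed measurable. For a signed measure $\nu$ we write $\nu f=\int f\,d\nu$ and $\|\nu\|_\F=\sup_{f\in\F}|\nu f|$, and $\|\nu\|_1$ is its total variation norm. We put $\Delta_n=n(\widehat\rP_n-\widehat\rQ_n)$ and
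\[
\ell=(\log n)^2 .
\]
The positive constants $c,C$ and all $o(1)$ terms depend only on $d,\beta,s,L$ and the level $\alpha$, and $n$ is large in terms of these. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-e^{-c\ell}$. This property survives intersections of polynomially many events, and conditioning on an event of probability at least $n^{-C}$.

\subsection{Related Works}

\emph{Minimax rates.} Without a restriction on the test, rates for densities are due to Ingster (1987) and, under IPM separation, to Tang and Yang (2023). For arbitrary distributions, the rate $n^{-3\beta/(2d)}$ reflects the $N^{2/3}$ sample complexity of closeness testing on $N$ points (Chan et al., 2014). Do Ba et al.\ (2011) used this connection for $\beta=1$. What is new in Table~\ref{tab} is the dependence on $V$.

\emph{Particular classes.} Park et al.\ (2025) and Park and Kim (2026) bound the H\"older IPM by a power of a single-neuron IPM. Gerber, Jiang, Polyanskiy and Sun (2023) show that the halfspace test is suboptimal for smooth densities. Gerber, Han and Polyanskiy (2023) obtain optimal tests from classifiers that choose a label for each bin of a fine partition. Choi and Kim (2024) and Mukherjee and Sriperumbudur (2025) study how many random features make specific kernel tests optimal. We know of no earlier lower bound for permutation tests that covers all discriminator classes of a given size.

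\emph{Sources of the methods.} The closest result in spirit is geometric. De, Nadimpalli and Servedio (2023), building on the random polytopes of Nazarov (2003), show that $2^{\Theta(\sqrt N)}$ halfspaces are necessary and sufficient to approximate a Euclidean ball in $\mathbb R^N$ in Gaussian measure. This is the Gaussian prototype of the third row of Table~\ref{tab}. Lemma~\ref{lem:stable} extends the sensitivity bound of Kane (2014) for intersections of halfspaces to infinite classes and to deletions, and it uses the random blocks of Peres (2004). The lower bound for $\Pall$ starts from the heavy and light atoms used in closeness testing (Diakonikolas and Kane, 2016). It adds a shattered set, found through Mendelson and Vershynin (2003), and a perturbation in the spirit of Chatterjee (2019). Lemma~\ref{lem:hash} combines domain compression (Acharya et al., 2020) with the $\ell_1$ statistic of Diakonikolas et al.\ (2021), and Lemma~\ref{lem:fourier} follows the Fourier argument of Canonne and Sun (2022).

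\section{Two-sample tests using discriminators of a given size}\label{sec:main}

Section~\ref{sec:mot} explains the rates informally. Section~\ref{sec:def} defines size and the admissible thresholds, and Section~\ref{sec:thm} states the theorems.

\subsection{Motivation}\label{sec:mot}

The usual analysis of a $D_\F$-TST asks that $D_\F(\rP,\rQ)$ exceed the null level of the statistic. A permutation test needs less, since the statistic only has to move by more than its null \emph{fluctuation}.

Suppose that $\rP$ and $\rQ$ differ by a relative amount $a$, with random signs, on each of $N\le n$ cells. This inflates the variance of each cell's count difference by a factor $1+\epsilon$, where $\epsilon\asymp na^2/N$. The statistic is a seminorm of these differences, so it grows by a relative amount $\epsilon$. The question is therefore how small its relative fluctuation can be.

A Euclidean norm of $V$ features has relative fluctuation $V^{-1/2}$. A maximum of $e^V$ nearly independent Gaussian variables has relative fluctuation $V^{-1}$. For bounded densities the second value turns out to be attainable and optimal. For arbitrary distributions, atoms on a set shattered by $\F$ force the first value. Setting $\epsilon$ equal to these values and optimizing over $N$ and $a$ suggests the first terms in Table~\ref{tab}. The proofs cannot use a Gaussian approximation, because the decisive cells may hold only one or two observations.

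\subsection{Definition of size}\label{sec:def}

A \emph{contrast} is a signed measure of total mass zero. The \emph{size} $\dim_n(\F)$ is the largest $m$ for which there are contrasts $\nu_1,\dots,\nu_m$, supported on a common set of at most $2n$ points, and reals $c_1,\dots,c_m$ such that
\[
\big\{\big(\I(\nu_if>c_i)\big)_{i\le m}:f\in\F\big\}=\{0,1\}^m .
\]
This is the pseudo-dimension of $\F$ acting on contrasts, which is how a two-sample statistic uses $\F$.

\begin{proposition}\label{prop:dim}
(i) $\dim_n(\F)\le\log_2|\F|$.
(ii) If $\F$ lies in a linear space of dimension $p$, then $\dim_n(\F)\le p$.
(iii) Suppose that $\F$ is computed by a ReLU or PReLU network with $p$ real parameters (weights, biases and slopes), $K\ge1$ hidden layers of at most $p$ nodes each, and an affine output. Then $\dim_n(\F)\le CpK\log(2nK)$.
\end{proposition}

From now on, a \emph{$D_\F$-TST} is any test that rejects with probability
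\[
\varphi\big(D_\F(\widehat\rP_n,\widehat\rQ_n),\ \widehat\rP_n+\widehat\rQ_n\big),
\]
where $\varphi$ is nondecreasing in its first argument. This covers all three thresholds of Park and Kim (2026), as well as any other randomized threshold computed from the pooled sample. A test has level $\alpha$ on a model $\mathcal P$ if it rejects with probability at most $\alpha$ whenever $\rP=\rQ\in\mathcal P$. The \emph{permutation $D_\F$-TST} rejects when the statistic strictly exceeds the $(1-\alpha)$-quantile of its permutation distribution. It has level $\alpha$ on $\Pall$.

\subsection{Asymptotic power analysis}\label{sec:thm}

Fix $\beta>0$ and $\alpha\in(0,1/2)$. Let $\mathcal P$ be $\Pall$, $\mathcal P_0$, or $\mathcal P_s$ with $s\ge d/4$, and let $r(n,V)$ be the corresponding entry of Table~\ref{tab}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $V\ge1$ and $\dim_n(\F)\le V$. For every $D_\F$-TST of level $\alpha$ on $\mathcal P$, there are $\rP,\rQ\in\mathcal P$ with
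\[
D_\beta(\rP,\rQ)\ge(\log n)^{-C}\,r(n,V)
\]
against which its power is at most $2\alpha+o(1)$. In the two density models the power is at most $\alpha+o(1)$. With $r(n,\infty)$ in place of $r(n,V)$, the statement holds for every test of level $\alpha$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $V\ge(\log n)^{26}$. There is a class $\F$ with $|\F|\le2^V$ whose permutation $D_\F$-TST has power at least $1-1/n$ against all $\rP,\rQ\in\mathcal P$ with
\[
D_\beta(\rP,\rQ)\ge(\log n)^{C}\,r(n,V).
\]
The class depends only on $n$, $V$, $d$ and on whether $\mathcal P=\Pall$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. The lower bound allows real parameters, while the upper bound uses only $V$ bits.

\begin{corollary}\label{cor}
The following statements hold up to logarithmic factors.

(i) If $\beta<d/2$, the least size at which a $D_\F$-TST can be minimax optimal is the value $V^*$ in Table~\ref{tab}. If $\beta\ge d/2$, polylogarithmic size suffices.

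(ii) On $\mathcal P_s$ with $s\ge d/4$, with separation measured by $\|\rP-\rQ\|_1$, the optimal boundary at size $V$ is
\[
(nV)^{-\frac s{2s+d}}\vee n^{-\frac{2s}{4s+d}} .
\]
\end{corollary}

The first term in (ii) is the rate of density estimation from $nV$ observations. At polylogarithmic size an IPM test therefore does no better than estimating the two densities. Beyond that, the size multiplies the effective sample size until $V=n^{d/(4s+d)}$.

For an example of (i), take $\beta=1$, so that $D_\beta$ is equivalent to the Wasserstein distance, and let $d\ge4$. An optimal test needs size $n$ for arbitrary distributions. For bounded densities it needs only size $n^{2/d}$, although the minimax rate is then faster.

\section{Conclusions}\label{sec:conc}

We have determined how the detection boundary of IPM tests depends on the size of the discriminator class. Three questions remain. First, we have not optimized the logarithms, and the upper bound starts at polylogarithmic size. Second, densities of smoothness $0<s<d/4$ are not covered. Third, our class for $\Pall$ is explicit and its statistic is computable in polynomial time, but our class for the density models comes from a probabilistic argument and is searched exhaustively. We do not know whether a standard network architecture of size $V^*$ attains the minimax rate.

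\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:dim}}

Part (i) is immediate. For (ii), if $m>p$ there is a relation $\sum_ia_i\nu_if=0$ on $\F$ with some $a_i>0$. The pattern $(\I(a_i>0))_i$ forces $\sum a_ic_i<0$, and its complement forces $\sum a_ic_i\ge0$. So they cannot both occur. The same argument shows that $m\le2n$ for every class.

For (iii) we follow Bartlett et al.\ (2019). By Warren (1968), $k\ge p$ polynomials of degree at most $r$ in $p$ variables have at most $(Ckr/p)^p$ sign patterns. Fix the signs of all pre-activations in the earlier layers at the $2n$ support points. The at most $2np$ pre-activations of the next layer are then polynomials of degree at most $2K+1$ in the parameters. After the last layer, so are the numbers $\nu_if-c_i$. Hence $2^m\le(CnK)^{p(K+1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prove three lemmas. The first is also used for the upper bound.

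\begin{lemma}\label{lem:BE}
Let $Z$ be a sum of $k$ independent variables, each within $M$ of its mean. Then
\[
\Pb(Z\ge\E Z-8M)\ge\tfrac12,\qquad \Pb(|Z-\E Z|\le8M)\ge\frac1{2\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $\sigma^2=\operatorname{Var}Z\le kM^2$. If $\sigma<4M$, use Chebyshev's inequality. Otherwise apply the Berry--Esseen theorem with constant $0.8$. Each of the events $\{Z\ge\E Z-4M\}$ and $\{Z\le\E Z+4M\}$ has probability at least $\Phi(4M/\sigma)-0.8M/\sigma\ge\frac12+\frac M{2\sigma}$, where $\Phi$ is the standard normal distribution function.
\end{proof}

The second lemma removes the constraint that the two samples have equal sizes. Let $\mathrm R$ be a probability measure, and let $(\rP',\rQ')$ be a random pair of finite measures whose masses are w.h.p.\ at most $2/\ell$. On that event, put
\begin{equation}\label{eq:PQ}
\rP=\rP'+(1-\|\rP'\|_1)\mathrm R,\qquad \rQ=\rQ'+(1-\|\rQ'\|_1)\mathrm R .
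\end{equation}
Given $(\rP',\rQ')$, let $z_1,\dots,z_k$ be a Poisson process of intensity $n(\rP'+\rQ')$. Independently for each $i$, give $z_i$ the label $\sigma_i=1$ with probability $\frac{d\rP'}{d(\rP'+\rQ')}(z_i)$, and $\sigma_i=-1$ otherwise. Let $r_1,\dots,r_{2n}$ be independent draws from $\mathrm R$, and let $\omega=((z_i),(r_i))$.

\begin{lemma}\label{lem:red}
Samples of size $n$ from $\rP$ and $\rQ$ can be coupled with $(\omega,\sigma)$ so that the following holds with probability $1-o(1)$. We have $k\le n$, the pooled sample is $z_1,\dots,z_k,r_1,\dots,r_{2n-k}$, and
\begin{equation}\label{eq:Delta}
\Delta_n=\sum_{i=k+1}^{2n-k}(-1)^i\delta_{r_i}+\sum_{i=1}^k\sigma_i(\delta_{z_i}-\delta_{r_i}).
\end{equation}
\end{lemma}

\begin{proof}
Markov's inequality gives $\Pb(k>n)=o(1)$. If $k\le n$, exactly $n$ points have a plus sign in \eqref{eq:Delta}. They consist of a Poisson process of intensity $n\rP'$, completed to size $n$ by draws from $\mathrm R$. A sample from $\rP$ has the same description with a binomial number of points in place of the Poisson number. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ (Barbour and Hall, 1984). The same argument applies independently to the minus signs.
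\end{proof}

Let $\Pb_1$ be the law of $(\omega,\sigma)$, averaged over $(\rP',\rQ')$. Let $\Pb_0$ be the law when $\rP'$ and $\rQ'$ are both replaced by their average. Then $\omega$ has the same law under $\Pb_0$ and $\Pb_1$, and under $\Pb_0$ the labels are fair coins independent of $\omega$. The models are convex, so a test of level $\alpha$ rejects with $\Pb_0$-probability at most $\alpha+o(1)$. It suffices to bound its rejection probability under $\Pb_1$, since some realization of $(\rP,\rQ)$ then has power at most that bound plus $o(1)$.

\begin{lemma}\label{lem:stable}
Condition on $\omega$ with $k\le n$, and partition the points $z_i$ into cells. Suppose that under $\Pb_1$ the label vectors of the cells are independent, and that each has the same law as its negative. Let $\mathcal L_j$ be the likelihood ratio of cell $j$ with respect to fair coins, and let $N'$ count the cells with $\mathcal L_j\not\equiv1$. For $0<\epsilon\le1$ put
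\[
\zeta=\sum_j(\Pb_0+\Pb_1)(|\mathcal L_j-1|>\epsilon).
\]
(i) The total variation distance between the two laws of $\sigma$ is at most $(N'\epsilon^2+\zeta)^{1/2}$.

\noindent(ii) If $\dim_n(\F)\le V$, the two rejection probabilities of any $D_\F$-TST differ by at most $C\sqrt{V\epsilon}+\zeta$.
\end{lemma}

\begin{proof}
The squared Hellinger distance of cell $j$ is at most $\epsilon^2$ plus its term in $\zeta$. Subadditivity gives (i). For (ii), a nondecreasing function is a mixture of indicators of half-lines. So it suffices to compare the probabilities of $\{\|\Delta_n\|_\F>t\}$ for fixed $t$.

\emph{Step 1: deletion.} Delete the terms of cell $j$ from the second sum in \eqref{eq:Delta}, with probability $(1-\mathcal L_j)_+$ under $\Pb_0$ and with probability $(1-1/\mathcal L_j)_+$ under $\Pb_1$. What remains has the same law in both cases. Capping the deletion probabilities at $\epsilon$ changes the two outcomes with total probability at most $\zeta$. It is therefore enough to show, under either law, that the capped deletion changes $\I(\|\Delta_n\|_\F>t)$ with probability at most $C\sqrt{V\epsilon}$.

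\emph{Step 2: blocks.} Let $m=\lfloor1/\epsilon\rfloor$, with the usual floor. Independently assign each cell to at most one of $m$ blocks, choosing each block with probability equal to the cell's capped deletion probability. Deleting a uniformly chosen block reproduces the capped deletion. Write $\Delta_n=\nu_0+\sum_{b=1}^m\nu_b$, where the contrast $\nu_b$ collects the terms of block $b$. The deletion probabilities are even functions of the label vectors. Hence multiplying $\nu_1,\dots,\nu_m$ by independent fair signs preserves the joint law of $(\nu_0,\dots,\nu_m)$. Fix these measures and put
\[
T(x)=\Big\|\nu_0+\sum_bx_b\nu_b\Big\|_\F,\qquad x\in[-1,1]^m .
\]
Deletion moves a uniform vertex of the cube to the midpoint of a uniform incident edge. We bound the fraction of edges on which $\I(T>t)$ is not constant.

\emph{Step 3: counting edges.} Say that $f\in\F\cup(-\F)$ rejects $x$ if $(\nu_0+\sum x_b\nu_b)f>t$. Make a finite ordered list containing a rejecting function for every vertex with $T>t$. The set
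\[
\Sigma=\big\{(2\I(\nu_bf>0)-1)_{b\le m}:f\in\F\big\}
\]
has VC dimension at most $V$. To each listed $f$ attach a vector $e\in\Sigma\cup(-\Sigma)$ with $e_b\,\nu_bf\ge0$ for all $b$. For a vertex $x$, let $e(x)$ be the vector of the first listed function that rejects $x$, and let $e(x)=0$ if there is none.

Consider an edge in direction $b$, with endpoints $x^-$ and $x^+$. If $e_b(x^-)=1$, the first function rejecting $x^-$ rejects the whole edge. In that case $e_b(x^+)=1$. Otherwise we would have $e_b(x^+)=-1$, so the first function rejecting $x^+$ would also reject the whole edge, and the two functions would coincide. Likewise $e_b(x^+)=-1$ forces $e_b(x^-)=-1$. Thus $e_b(x^+)\ge e_b(x^-)$ on every edge. When equality holds, $\I(T>t)$ is constant on the edge. For the value $0$ this follows from the convexity of $T$. The fraction of nonconstant edges is therefore at most
\[
\frac1m\sum_b\E\big[e_b(x^+)-e_b(x^-)\big]=\frac2m\,\E\langle e(x),x\rangle\le\frac2m\,\E\max_{e\in\Sigma}|\langle e,x\rangle|\le C\sqrt{V/m},
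\]
by the standard bound on the Rademacher average of a VC class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for the density models]
Let $s=0$ or $s\ge d/4$. Fix a $C^\infty$ density $g$ supported in $\mathbb B^d$ that is constant and positive on some cube. Divide the cube into $N$ equal subcubes. Rounding $N$ to a $d$th power only affects constants. Let $0\le\psi_j\le1$ be a copy of a fixed smooth bump inside subcube $j$, and let $\psi=\sum_j\xi_j\psi_j$ with independent fair signs $\xi_j$. In \eqref{eq:PQ}, take $\mathrm R$, $\rP'$ and $\rQ'$ with densities
\[
g,\qquad g(1+a\psi)/\ell,\qquad g(1-a\psi)/\ell,\qquad\text{where }0<a\le N^{-s/d}.
\]
Then $\rP,\rQ\in\mathcal P_s$. Also $(\rP-\rQ)\psi=2a\operatorname{Var}_g(\psi)/\ell\ge2a\operatorname{Var}_g(|\psi|)/\ell\ge ca/\ell$. Since $cN^{-\beta/d}\psi\in\mathscr H^{\beta,d}$,
\begin{equation}\label{eq:sep}
\|\rP-\rQ\|_1\ge ca/\ell,\qquad D_\beta(\rP,\rQ)\ge caN^{-\beta/d}/\ell .
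\end{equation}

The signs $\xi_j$ are independent of $\omega$. So Lemma~\ref{lem:stable} applies, with the subcubes and the complement of the cube as cells. The last of these has likelihood ratio one. Suppose that $N\le n$, put $V'=V\wedge\sqrt N$, and take
\[
a=\ell^{-2}\min\Big\{N^{-s/d},\ \sqrt{N/(nV')}\Big\}.
\]
With $c_i=a\psi_j(z_i)$, and with $i$ ranging over the points in subcube $j$,
\[
\mathcal L_j=\frac12\sum_{\pm}\prod_i(1\pm c_i\sigma_i)=\prod_i(1-c_i^2)^{1/2}\,\cosh\Big(\sum_i\sigma_i\operatorname{artanh}c_i\Big).
\]
W.h.p.\ every subcube holds at most $\ell n/N$ of the points $z_i$, and then $\sum_ic_i^2\le\tau:=1/(\ell^3V')$. Under $\Pb_0$, and under $\Pb_1$ given $\xi_j$, the argument of $\cosh$ has mean at most $2\tau$ in absolute value. By Hoeffding's inequality its square is w.h.p.\ at most $C\ell\tau$. Hence $\zeta=o(1)$ for $\epsilon=1/(\ell V')$. If $V\le\sqrt N$, part (ii) of Lemma~\ref{lem:stable} bounds the power by $\alpha+o(1)$. If $V>\sqrt N$, part (i) gives this bound for every test.

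It remains to choose $N$ in \eqref{eq:sep}. The choice $N=1$ gives the term $n^{-1/2}$. For $s\ge d/4$, take
\begin{equation}\label{eq:Nstar}
N=N_s:=(nV)^{\frac d{2s+d}}\wedge n^{\frac{2d}{4s+d}}\le n .
\end{equation}
Then $a=\ell^{-2}N_s^{-s/d}$, which gives the other two terms of $r(n,V)$. For $s=0$, the choice $N=n$ gives $n^{-\beta/d}V^{-1/2}$. Finally, for $s=0$ take $N=n^2$ and $a=1$. With probability $1-O(\ell^{-2})$ no subcube holds two points, and then every $\mathcal L_j$ equals one. This gives the term $n^{-2\beta/d}$ for every test.
\end{proof}

For $\Pall$ we need the following result. A set $Z$ is \emph{$t$-shattered} by $\F$ if there is a function $h$ on $Z$ such that, for each $Z'\subset Z$, some $f\in\F$ satisfies $f\ge h+t$ on $Z'$ and $f\le h-t$ on $Z\setminus Z'$. Let $\operatorname{vc}(\F,t)$ be the largest cardinality of such a set.

\begin{lemma}[Mendelson and Vershynin, 2003, Theorem 1]\label{lem:MV}
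There are absolute constants $c,C$ such that, for every class $\F$ bounded by $1$, every probability measure $\mu$ and $0<t<1$, the covering number of $\F$ at radius $t$ in $L_2(\mu)$ is at most $(2/t)^{C\operatorname{vc}(\F,ct)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\Pall$]
The term $n^{-1/2}$ follows from the case $\mathcal P_0$.

\emph{Step 1: heavy and light sites.} For $N\ge4n$, take a grid of points $x_0,\dots,x_{2N}\in\mathbb B^d$ at mutual distances at least $cN^{-1/d}$. Let $\mathrm R=\delta_{x_0}$, and call $N$ of the other points \emph{sites}. Put $q=n/N$ and $\theta=\ell^{-6}$. Independently, each site is \emph{heavy} with probability $q$, and then $(\rP',\rQ')$ gives it the masses $(\theta/n,\theta/n)$. Otherwise it is \emph{light}, with masses $(2\theta/N,0)$ or $(0,2\theta/N)$ according to a fair coin. W.h.p.\ the total masses are $O(\theta)$ and at least $N/2$ sites are light. Placing a bump of the appropriate sign at each light site then shows that
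\begin{equation}\label{eq:sep2}
D_\beta(\rP,\rQ)\ge c\theta N^{-\beta/d}.
\end{equation}

A heavy site receives $\mathrm{Poi}(2\theta)$ points, and a light site receives $\mathrm{Poi}(2\theta q)$ points. Given $\omega$, a site with $k_j\ge2$ points is therefore light with probability $w_j\le2q^{k_j-1}$, and
\[
\mathcal L_j=1-w_j+w_j2^{k_j-1}\I(\text{all its labels agree}).
\]
If $k_j\le1$, then $\mathcal L_j=1$. In all cases $|\mathcal L_j-1|\le4q$.

With $N=\lceil\ell n^{3/2}\rceil$, Lemma~\ref{lem:stable}(i) bounds the total variation distance by $4q\sqrt n=o(1)$. By \eqref{eq:sep2}, this gives the term $n^{-3\beta/(2d)}$ for every test. It also settles the case $V>n/\ell^8$. Since $V$ may be increased by a polylogarithmic factor, we assume from now on that
\[
\ell^6\le V\le n/\ell^8,\qquad\text{and we set}\qquad\delta=\frac1{\ell\sqrt V},\quad N=\lceil4n/\delta\rceil .
\]
Then $\mathcal L_j\le1+\delta$, and \eqref{eq:sep2} is the required separation.

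\emph{Step 2: atoms adapted to $\F$.} Restrict $\F$ to the grid and replace each $f$ by $f-f(x_0)$. This does not change the statistic. Write $\|\cdot\|=\|\cdot\|_\F$, and define
\[
\Gamma=\max_{1\le|Z|\le V}\ \sqrt{|Z|}\,\min_{y\in\mathbb R^Z\setminus\{0\}}\frac{\|\sum_{z\in Z}y_z\delta_z\|}{\|y\|_1},
\]
where $Z\subset\{x_1,\dots,x_{2N}\}$. If $\Gamma=0$, the statistic vanishes on the grid and the power is at most $\alpha+o(1)$. Otherwise rescale $\F$ so that $\Gamma=1$. Singletons show that $|f|\le1$ on the grid.

A $t$-shattered set has at most $V$ points, by the definition of size applied to the contrasts $\delta_z-\delta_{x_0}$. On such a set $\|\sum y_z\delta_z\|\ge t\|y\|_1$. Hence $\operatorname{vc}(\F,t)\le V\wedge t^{-2}$. Apply Lemma~\ref{lem:MV} with $\mu$ proportional to $(y_j^2)$, together with Dudley's entropy bound. For fair signs $\varepsilon_j$ and every $y$, we obtain
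\begin{equation}\label{eq:rad}
\E\Big\|\sum_j\varepsilon_jy_j\delta_{x_j}\Big\|\le C\|y\|_2\Big(1+\int_0^1\sqrt{(V\wedge t^{-2})\log(2/t)}\,dt\Big)\le\ell\|y\|_2 .
\end{equation}

Let $Z$ attain the maximum in $\Gamma$, and let $v=|Z|$. Choose the sites outside $Z$. Add mass $1/(\ell v)$ at each point of $Z$ to both $\rP'$ and $\rQ'$. This preserves \eqref{eq:sep2}, and the labels at $Z$ are fair coins under both laws. On $\F$ we have $\Delta_n=A+S$, where $A$ and $S$ are the parts of $\sum_i\sigma_i\delta_{z_i}$ on $Z$ and on the sites.

Under $\Pb_1$ the masses of $S$ are independent and symmetric. By \eqref{eq:rad},
\[
\E\|S\|\le\ell\Big(\E\sum_jk_j^2\Big)^{1/2}\le C\ell\sqrt{\theta n}=C\sqrt n/\ell^2 .
\]
Put $\bar u=n/(\ell v)$. W.h.p.\ each $z\in Z$ receives between $\bar u$ and $3\bar u$ points. In that case $|A(\{z\})|\ge2\sqrt{\bar u/\ell}$ with probability $1-O(\ell^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of $Z$. Since $\|A\|\ge\|A\|_1/\sqrt v$, we conclude that with $\Pb_1$-probability $1-o(1)$,
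\begin{equation}\label{eq:good}
\|A\|\ge\sqrt n/\ell,\qquad\|S\|\le\|A\|/8,\qquad\max_jk_j\le\ell .
\end{equation}

\emph{Step 3: turning the alternative into the null.} Fix $\omega$ with the counts at $Z$ as above, and draw the labels from $\Pb_1$. We modify $S$ and $A$ by independent random moves.

At each site, keep the labels with probability $1/(1+\delta)$. Otherwise redraw them from the symmetric law with density $(1+\delta-\mathcal L_j)/\delta$ with respect to fair coins. The resulting labels are exactly fair coins. The resulting measure $S'$ has conditional mean $S/(1+\delta)$.

Next let $u$ be the integer part of $n/(\ell V)$, so that $u\ge\ell^7-1$. Split the points at each $z\in Z$ into groups with sizes in $[u,2u]$. There are at most $4V$ groups. Fix an even integer $w\in[\sqrt u/\ell^2,2\sqrt u/\ell^2]$, and note that $w\ge2\ell$. If the label sum $y$ of a group satisfies $|y|\le\ell\sqrt u$, move it to $y+w\operatorname{sign}(y)$ with probability $\delta|y|/w$. This probability is at most $\ell^2/\sqrt V\le1$. Call the resulting measure $A'$. W.h.p.\ all group sums are in this range, and then $A'$ has conditional mean $(1+\delta)A$.

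We check that this move barely changes the law of $A$. Let $p$ and $p'$ be the mass functions of a group sum before and after the move. For a group of size $u'$ we have $p(y)/p(y+2)=(u'+y+2)/(u'-y)$. Hence, for attainable values $w<y\le2\ell\sqrt u$,
\[
1\le\frac{p(y-w)}{p(y)}\le\Big(1+\frac{4y}u\Big)^{w/2}\le1+\frac{Cwy}u .
\]
For $0\le y\le\ell\sqrt u+w$ we have
\[
\frac{p'(y)}{p(y)}-1=\frac\delta w\Big[(y-w)_+\frac{p(y-w)}{p(y)}-y\,\I(y\le\ell\sqrt u)\Big],
\]
and $p'(y)=p(y)$ for larger $y$. If $y\le\ell\sqrt u$, the right side is at most $\delta(1+Cy^2/u)$ in absolute value. Otherwise it is at most $C\delta y/w\le C\delta(y/\sqrt u)^3$. By symmetry $\chi^2(p',p)\le C\delta^2$. The total variation distance over all groups is thus at most $C\delta\sqrt V=o(1)$. Therefore, given $\omega$, the law of $A'+S'$ is within $o(1)$ of the null law of $A+S$.

\emph{Step 4: comparison.} Condition also on the original labels. Suppose that \eqref{eq:good} holds and that all group sums are in range. Take $f$ in the closure of $\F\cup(-\F)$ with $(A+S)f=\|A+S\|$. Then $Af\ge\|A\|-2\|S\|$, and so
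\[
\E(A'+S')f=(1+\delta)Af+\frac{Sf}{1+\delta}\ge\|A+S\|+\delta(\|A\|-3\|S\|)\ge\|A+S\|+8w .
\]
The last step uses $\delta\sqrt n/(2\ell)\ge\sqrt u/(2\ell^{3/2})\ge8w$. The variable $(A'+S')f$ is a sum of independent terms, one for each group and each site, and each is within $w$ of its mean. By Lemma~\ref{lem:BE}, $\|A'+S'\|\ge\|A+S\|$ with conditional probability at least $1/2$.

The pooled sample has not changed, and $\varphi$ is monotone. So the rejection probability under $\Pb_0$ is at least half of that under $\Pb_1$, minus $o(1)$. Hence the power is at most $2\alpha+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We construct one statistic for each resolution and then add them. Let $N\le n^2$, let $m\in[0,\infty)^N$ satisfy $\sum_im_i=2n$, and let $|\gamma_i|\le m_i$. Write $U\sim\mathrm{Sk}(m,\gamma)$ if the coordinates of $U$ are independent and $U_i$ is the difference of independent Poisson variables with means $(m_i+\gamma_i)/2$ and $(m_i-\gamma_i)/2$. Throughout, $U\sim\mathrm{Sk}(m,\gamma)$ and $U^0\sim\mathrm{Sk}(m,0)$.

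For a finite symmetric set $H\subset\mathbb R^N$, let $\|U\|_H=\max_{h\in H}\langle h,U\rangle$. We call $H$ a \emph{detector with sensitivity $b$} for a family of vectors $m$ if, for each $m$ in the family, there is a number $t=t(m)$ such that for every $\gamma$, w.h.p.,
\begin{equation}\label{eq:det}
\|U^0\|_H\le t+1,\qquad\|U\|_H\ge t-1,\qquad\|U\|_H\ge t+\ell\ \text{ if }\|\gamma\|_1\ge nb .
\end{equation}
Since $\|\gamma\|_1\le2n$, the set $\{0\}$ is a detector with any sensitivity $b>2$.

\begin{lemma}\label{lem:fourier}
For $0<\lambda\le1$,
\begin{align*}
\E|U_i|-\E|U_i^0|&\ge c\gamma_i^2\min\{1,m_i^{-1/2},|\gamma_i|^{-1}\},\\
\E\log\cosh(\lambda U_i)-\E\log\cosh(\lambda U_i^0)&\ge c\lambda\gamma_i^2\min\{\lambda,m_i^{-1/2},|\gamma_i|^{-1}\}.
\end{align*}
\end{lemma}

\begin{proof}
We have
\[
|x|=\frac2\pi\int_0^\infty\frac{1-\cos\tau x}{\tau^2}\,d\tau,\qquad
\log\cosh(\lambda x)=\int_0^\infty\frac{1-\cos\tau x}{\tau\sinh(\pi\tau/(2\lambda))}\,d\tau .
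\]
The second weight is at least $c\lambda/\tau^2$ for $\tau\le\lambda$. Moreover,
\[
\E\cos(\tau U_i^0)-\E\cos(\tau U_i)=e^{-m_i(1-\cos\tau)}\big(1-\cos(\gamma_i\sin\tau)\big).
\]
This is nonnegative, and it is at least $c\gamma_i^2\tau^2$ for $\tau\le\min\{1,m_i^{-1/2},|\gamma_i|^{-1}\}$. Integration gives both claims.
\end{proof}

\begin{lemma}[Detector for arbitrary distributions]\label{lem:hash}
Let $N\ge2$ and $G\le N\wedge n$ be powers of two. There is a detector for all $m$ with $|H|\le2^GN^4$ and sensitivity $\ell^3\big(N/(n\sqrt G)\big)^{1/2}$.
\end{lemma}

\begin{proof}
Split the coordinates into $G$ groups of equal size. Cubic polynomials over the field with $N$ elements give a four-wise independent family $\mathcal E$ of $N^4$ vectors in $\{\pm1\}^N$. Choose $H$ so that
\[
\|U\|_H=\frac1{\ell\sqrt n}\max_{e\in\mathcal E}T_e,\qquad T_e=\sum_g\Big|\sum_{i\in g}e_iU_i\Big| .
\]
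For fixed $e$, the group sums $Y_g=\sum_{i\in g}e_iU_i$ have law $\mathrm{Sk}$ with parameters $m_g=\sum_{i\in g}m_i$ and $\gamma_g(e)=\sum_{i\in g}e_i\gamma_i$. In particular, when $\gamma=0$ the mean of $T_e$ does not depend on $e$. Call it $\ell\sqrt n\,t$.

With $Y_g'$ an independent copy of $Y_g$, symmetrization gives
\[
\E e^{\lambda(|Y_g|-\E|Y_g|)}\le\E\cosh(\lambda(Y_g-Y_g'))=e^{2m_g(\cosh\lambda-1)}.
\]
Taking $\lambda=\pm n^{-1/2}$ shows that w.h.p.\ $|T_e-\E T_e|\le\ell\sqrt n$ for all $e$. With Lemma~\ref{lem:fourier}, this gives the first two conditions in \eqref{eq:det}.

By the fourth moment inequality, the average of $|\gamma_g(e)|$ over $\mathcal E$ is at least $(\sum_{i\in g}\gamma_i^2/3)^{1/2}$. So under the hypothesis of the third condition, some $e$ satisfies
\[
A:=\sum_g|\gamma_g(e)|\ge\|\gamma\|_1\sqrt{G/(3N)}\ge c\ell^3\sqrt n\,G^{1/4}.
\]
For this $e$, Lemma~\ref{lem:fourier} and the Cauchy--Schwarz inequality give
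\[
\E T_e-\ell\sqrt n\,t\ge c\sum_g\frac{\gamma_g(e)^2}{1+\sqrt{m_g}+|\gamma_g(e)|}\ge\frac{cA^2}{G+\sqrt{2nG}+A}\ge c\ell^3\sqrt n .\qedhere
\]
\end{proof}

For bounded densities we draw $H$ at random. Let $n^{-2}\le\rho\le1$. Let $\pi$ be the law of a vector $h$ whose independent coordinates equal $1$ and $-1$ with probability $\rho/2$ each, and $0$ otherwise. For $y\in\mathbb R^N$ and $v>0$, define
\[
\Lambda(x)=\log\big(1+\rho(\cosh x-1)\big),\qquad
\Psi_y(\lambda)=\sum_i\Lambda(\lambda y_i),\qquad
|y|_v=\inf_{\lambda>0}\frac{v+\Psi_y(\lambda)}\lambda .
\]
The function $\Lambda$ is even and convex, and
\begin{equation}\label{eq:Lam}
\tfrac12\min\{1,\rho(\cosh x-1)\}\le\Lambda(x)\le\min\{|x|,\rho(\cosh x-1)\}.
\end{equation}
The next lemma says that Chernoff's bound for $\langle h,y\rangle$ is sharp up to a factor $e^\ell$, uniformly in $y$.

\begin{lemma}\label{lem:tilt}
For all $y$ and $v$, we have $\pi(\langle h,y\rangle>|y|_v)\le e^{-v}$ and $\pi(\langle h,y\rangle\ge|y|_v)\ge e^{-v-\ell}$.
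\end{lemma}

\begin{proof}
The first inequality is Chernoff's bound. For the second, let $X=\langle h,y\rangle$, and let $\pi_\lambda$ have density $e^{\lambda X-\Psi_y(\lambda)}$ with respect to $\pi$. Under $\pi_\lambda$ the coordinates are independent, $X$ has mean $\Psi_y'(\lambda)$, and $h_i\ne\operatorname{sign}y_i$ has probability at most $2n^2e^{-\lambda|y_i|}$.

Consider the part of $X$ with $\lambda|y_i|\ge10\log n$. It equals its maximum with probability at least $1/2$, and its mean is within $1/\lambda$ of that maximum. Apply Lemma~\ref{lem:BE} to the remaining part, with $M=20(\log n)/\lambda$. This gives
\[
\pi_\lambda\big(|X-\Psi_y'(\lambda)|\le\ell/(4\lambda)\big)\ge1/(4n).
\]
Let $r<|y|_v$, and note that $|y|_v\le\|y\|_1$. The continuous function $\Psi_y'(\lambda)-\ell/(4\lambda)$ tends to $-\infty$ at $0$ and to $\|y\|_1$ at infinity. So it equals $r$ for some $\lambda$, and then
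\[
\pi(X\ge r)\ge\frac{e^{\Psi_y(\lambda)-\lambda r-\ell/2}}{4n}\ge e^{-v-\ell}.
\]
Let $r$ increase to $|y|_v$.
\end{proof}

\begin{lemma}[Detector for bounded densities]\label{lem:code}
Let $\ell^{12}\le W\le\sqrt{n\wedge N}$. Put $b^2=N/(nW)$ if $N\le n$, and $b^2=W^{u-1}$ if $N=n^{1+u}$ with $0<u\le1$. There is a set $H$ with $\log|H|\le W$ which, for each fixed $L'$, is a detector with sensitivity $\ell^{11}b$ for all $m$ with $\max_im_i\le L'n/N$.
\end{lemma}

\begin{proof}
Constants may depend on $L'$. We may assume that $\ell^{11}b\le2$. In the \emph{dense} case $N\le n$, take
\[
\rho=1,\qquad\lambda_+=\sqrt{W/n}.
\]
In the \emph{sparse} case $N=n^{1+u}$, take
\[
\rho=(W/n)^{1+u},\qquad\lambda_+=1+u\log(n/W).
\]
Let $\phi(\lambda)=\rho n(\cosh\lambda-1)$ and $\overline\Psi(\lambda)=\E\Psi_{U^0}(\lambda)$. In both cases $\phi(\lambda_+)\asymp W$ and $m_i(\cosh\lambda_+-1)\le C$.

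\emph{Step 1: the null.} Since $\E e^{\pm\lambda U_i^0}=e^{m_i(\cosh\lambda-1)}$, we have $\lambda_+\|U^0\|_\infty\le\ell$ w.h.p. By \eqref{eq:Lam}, the same identity gives $\overline\Psi\le C\phi$ on $(0,\lambda_+]$. We claim that also
\begin{equation}\label{eq:mom}
\overline\Psi(\lambda_+)\ge cW,\qquad\sum_i\E\Lambda(\lambda_+U_i^0)^2\le C\ell .
\end{equation}
In the dense case, both bounds follow from $x^2/2-x^4/12\le\Lambda(x)\le x^2/2$ and
\[
\lambda_+^4\sum_i\E(U_i^0)^4=\lambda_+^4\sum_i(3m_i^2+m_i)\le CW^2/N\le C .
\]
In the sparse case, the first bound follows from $\Pb(|U_i^0|=1)\ge cm_i$ and $\Lambda(\lambda_+)\ge cW/n$. For the second, fix $k\ge1$ and put $\eta=1-u(k-1)$. Then
\[
\sum_i\Pb(|U_i^0|=k)\le\sum_i\frac{m_i^k}{k!}\le\frac{L'^kn^\eta}{k!},\qquad
\Lambda(\lambda_+k)\le\min\{\lambda_+k,\ e^k(W/n)^\eta\}.
\]
If $\eta\ge0$, the value $k$ contributes at most $(e^2L')^k(W^2/n)^\eta/k!\le(e^2L')^k/k!$. If $\eta<0$, it contributes at most $L'^k\lambda_+^2k^2/k!$. Summing over $k$ proves \eqref{eq:mom}.

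Truncating the summands of $\Psi_{U^0}(\lambda)$ at $\ell$ changes their means by at most $e^{-c\ell}$. Apply Bernstein's inequality at polynomially many values of $\lambda$, between which $\overline\Psi$ grows by at most one. By monotonicity in $\lambda$, w.h.p.
\begin{equation}\label{eq:conc}
\sup_{0<\lambda\le\lambda_+}|\Psi_{U^0}(\lambda)-\overline\Psi(\lambda)|\le\ell^2 .
\end{equation}

Put $B=W/\ell^3\ge\ell^9$. Define $\lambda_1<\lambda_+$ by $\phi(\lambda_1)=B/\ell^2$, and let $\lambda_-=\lambda_1/(1+1/\ell)$. The function $\phi(\lambda)/\lambda^2$ is increasing, and $\lambda\phi'(\lambda)/\phi(\lambda)\le2+\lambda$. Hence
\begin{equation}\label{eq:range}
\lambda_+/\lambda_-\le C\ell^{5/2}\le\ell^3,\qquad\phi(\lambda_-)\ge cW/\ell^5 .
\end{equation}

\emph{Step 2: the gain under the alternative.} Both $U_i$ and $U_i^0$ are sums of a $\mathrm{Poi}(m_i)$ number of signs. Given that number, the likelihood ratio of $|U_i|$ to $|U_i^0|$ at $x$ is proportional to $\cosh(x\operatorname{artanh}(\gamma_i/m_i))$, which is nondecreasing. The case $|\gamma_i|=m_i$ is a limit. We can therefore couple the pairs independently, with equal numbers of signs, so that $|U_i|\ge|U_i^0|$. Then $\Psi_U-\Psi_{U^0}$ is nonnegative. It is also nondecreasing in $\lambda$, because $x\Lambda'(\lambda x)$ increases with $|x|$. We claim that if $\|\gamma\|_1\ge\ell^{11}nb$, then w.h.p.
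\begin{equation}\label{eq:gain}
\Psi_U(\lambda_-)-\Psi_{U^0}(\lambda_-)\ge\ell^7 .
\end{equation}

In the sparse case, considering exactly two signs gives $\Pb(U_i^0=0,\,|U_i|=2)\ge e^{-m_i}\gamma_i^2/4$. Also $\sum_i\gamma_i^2\ge\|\gamma\|_1^2/N\ge\ell^{22}(n/W)^{1-u}$. So w.h.p.\ this event occurs for at least $c\ell^{22}(n/W)^{1-u}$ indices. We have $\cosh2\lambda-1\ge(\cosh\lambda-1)^2$. By \eqref{eq:Lam} and \eqref{eq:range}, each such index contributes
\[
\Lambda(2\lambda_-)\ge\tfrac12\min\Big\{1,\frac{\phi(\lambda_-)^2}{\rho n^2}\Big\}\ge c\ell^{-10}(W/n)^{1-u}.
\]
This proves \eqref{eq:gain}.

In the dense case, put $x_i=\lambda_-|\gamma_i|$ and $g_i=\Lambda(\lambda_-U_i)-\Lambda(\lambda_-U_i^0)\ge0$. Since $\lambda_-^2m_i\le C$, Lemma~\ref{lem:fourier} gives $\E g_i\ge c(x_i\wedge x_i^2)$. By \eqref{eq:range} we have $\sum_ix_i\ge\ell^8\sqrt N$, and so
\[
\sum_i(x_i\wedge x_i^2)\ge\frac{(\sum_ix_i)^2}{N+\sum_ix_i}\ge\ell^8 .
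\]
Furthermore $|g_i-x_i|\le\lambda_-|U_i-\gamma_i|+\lambda_-|U_i^0|+\log2$, and the right side has uniformly exponential tails. Thus w.h.p.\ $|g_i-x_i|\le\ell$ for all $i$. An index with $x_i\ge2\ell$ then contributes at least $x_i/2$. For the other indices, truncating $g_i$ at $3\ell$ changes its mean by at most $e^{-c\ell}$. By Chernoff's bound, their sum is w.h.p.\ at least half its mean minus $C\ell^2$. The total is at least $c\ell^8-C\ell^2$, which proves \eqref{eq:gain}.

\emph{Step 3: from $\Psi$ to $|\cdot|_v$.} Put
\[
t_0=\min_{\lambda_-\le\lambda\le\lambda_+}\frac{B+\overline\Psi(\lambda)}\lambda,\qquad\varsigma=\frac{2\ell^2}{\lambda_-}.
\]
Then $B/\lambda_+\le t_0\le(1+C/\ell^2)B/\lambda_1$. On the event \eqref{eq:conc},
\begin{equation}\label{eq:up}
|U^0|_{B+\ell}\le t_0+\varsigma .
\end{equation}
On the same event we bound $(B-2\ell+\Psi_U(\lambda))/\lambda$ from below in three ranges.
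\begin{itemize}
\item For $\lambda<\lambda_-$, it is at least $(B-2\ell)/\lambda_-\ge t_0+B/(2\ell\lambda_1)\ge t_0+\ell\varsigma$.
\item For $\lambda>\lambda_+$, convexity shows that it is at least $\Psi_U(\lambda_+)/\lambda_+$. By \eqref{eq:mom} and \eqref{eq:range}, this is at least $c\sqrt\ell\,B/\lambda_1\ge t_0+\ell\varsigma$.
\item For $\lambda_-\le\lambda\le\lambda_+$, it is at least $t_0-\varsigma$. Under \eqref{eq:gain}, it is at least $t_0+\ell^7/(2\lambda_+)\ge t_0+\ell\varsigma$.
\end{itemize}
Therefore, w.h.p.,
\begin{equation}\label{eq:down}
|U|_{B-2\ell}\ge t_0-\varsigma,\qquad\text{and}\qquad|U|_{B-2\ell}\ge t_0+\ell\varsigma\ \text{ if }\|\gamma\|_1\ge\ell^{11}nb .
\end{equation}

\emph{Step 4: one set $H$ for all distributions.} Let $K$ be the integer part of $e^B$. Draw $h_1,\dots,h_K$ independently from $\pi$, and let $H_0=\{\pm h_1,\dots,\pm h_K\}$. The set $\mathcal Y=\{y\in\mathbb Z^N:\|y\|_\infty\le4n\}$ has at most $e^{n^3}$ elements, and it contains $U$ and $U^0$ w.h.p. Recall that $e^\ell=n^{\log n}$.

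By Lemma~\ref{lem:tilt}, a fixed $y$ has $\|y\|_{H_0}<|y|_{B-2\ell}$ with probability at most $\exp(-e^\ell/2)$. So with probability $1-o(1)$ over the draw,
\begin{equation}\label{eq:code1}
\|y\|_{H_0}\ge|y|_{B-2\ell}\qquad\text{for all }y\in\mathcal Y .
\end{equation}

Call $y\in\mathcal Y$ \emph{regular} if $\lambda_+\|y\|_\infty\le\ell$ and $|y|_{B+\ell}\ge B/(2\lambda_+)$. The vector $U^0$ is w.h.p.\ regular, by Step 1 and by \eqref{eq:down} with $\gamma=0$. Let $\varepsilon y$ denote $y$ with its coordinates multiplied by independent fair signs. For regular $y$, put
\[
Z_k=\Pb_\varepsilon\big(|\langle h_k,\varepsilon y\rangle|>|y|_{B+\ell}\big).
\]
Lemma~\ref{lem:tilt} gives $\sum_k\E Z_k\le2e^{-\ell}$. In the dense case $Z_k$ does not depend on $h_k$.

In the sparse case $\rho N=W^{1+u}$. Except with probability $Ke^{-W/3}=o(1)$, every $h_k$ has at most $2W^{1+u}$ nonzero coordinates. Hoeffding's inequality then gives, for all regular $y$,
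\[
Z_k\le2\exp\big(-W^{1-u}/(16\ell^8)\big)\le e^{-2\ell},
\]
because $W^{1-u}=b^{-2}\ge\ell^{22}/4$. By Chernoff's bound, $\sum_k(Z_k\wedge e^{-2\ell})$ exceeds $12e^{-\ell}$ with probability at most $2^{-12e^\ell}$. A union bound over $\mathcal Y$ shows that in both cases, with probability $1-o(1)$ over the draw,
\begin{equation}\label{eq:code2}
\Pb_\varepsilon\big(\|\varepsilon y\|_{H_0}>|y|_{B+\ell}\big)\le12e^{-\ell}\qquad\text{for all regular }y .
\end{equation}

Fix a draw that satisfies \eqref{eq:code1} and \eqref{eq:code2}. Neither condition involves $m$, $\gamma$ or $L'$. Since $\varepsilon U^0$ has the law of $U^0$, \eqref{eq:code2} gives $\|U^0\|_{H_0}\le|U^0|_{B+\ell}$ w.h.p. Together with \eqref{eq:up}, \eqref{eq:down} and \eqref{eq:code1}, this shows that $H=H_0/\varsigma$ satisfies \eqref{eq:det} with $t=t_0/\varsigma$.
\end{proof}

We now relate $D_\beta$ to cell counts. At level $j$, partition $[-1,1]^d$ into $N_j=2^{jd}$ equal cubes $I$. Pick a point $x_I\in I\cap\mathbb B^d$ whenever this set is nonempty. For a multi-index $\mathbf k$ and $x\in I\cap\mathbb B^d$, put $p_{j,\mathbf k}(x)=(2^{j-1}(x-x_I))^{\mathbf k}\in[-1,1]$. Let $\mathcal M_j$ consist of the $\pm1$-valued functions
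\[
\chi=2\,\I\Big(p_{j,\mathbf k}\ge-1+\frac{2i-1}n\Big)-1,\qquad|\mathbf k|\le\log n,\quad1\le i\le n,
\]
and define
\[
a_j=\max_{\chi\in\mathcal M_j}\sum_I\Big|\int_I\chi\,d(\rP-\rQ)\Big|\le2 .
\]

\begin{lemma}\label{lem:multi}
For $j_0\le j_1$,
\begin{equation}\label{eq:multi}
D_\beta(\rP,\rQ)\le C\Big(a_{j_0}+\sum_{j_0<j\le j_1}2^{-j\beta}a_j+2^{-j_1\beta}\|\rP-\rQ\|_1+\frac1n\Big).
\end{equation}
If $\rP,\rQ\in\mathcal P_s$ with $s>0$, then for $0<\eta\le1$,
\begin{equation}\label{eq:interp}
\|\rP-\rQ\|_1\le C\big(\eta^{-\beta}D_\beta(\rP,\rQ)+\eta^s\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f\in\mathscr H^{\beta,d}$. On each cube $I$ of level $j$, let $f_j$ be the Taylor polynomial of $f$ at $x_I$ of degree $\lfloor\beta\rfloor$. Then $|f-f_{j_1}|\le C2^{-j_1\beta}$. The derivative of order $\mathbf k$ of $f_j-f_{j-1}$ at $x_I$ is $O(2^{-j(\beta-|\mathbf k|)})$. So on $I$, the function $f_j-f_{j-1}$ is a combination of the $p_{j,\mathbf k}$ with $|\mathbf k|\le\lfloor\beta\rfloor$ and coefficients $O(2^{-j\beta})$. The same holds for $f_{j_0}$ with coefficients $O(1)$. Each $p_{j,\mathbf k}$ is within $1/n$ of the average of its $n$ functions $\chi$. Telescoping gives \eqref{eq:multi}.

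For \eqref{eq:interp}, let $g$ be the difference of the densities. Let $K_\eta$ be a smooth, even, compactly supported kernel of order at least $s$ and bandwidth $\eta$. Then $\|g-g*K_\eta\|_1\le C\eta^s$. Also $\|g*K_\eta\|_1=\int g\,(K_\eta*\operatorname{sign}(g*K_\eta))$, and the second factor has $\beta$-H\"older norm at most $C\eta^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The class.} Let $j_0\le j\le J$ be the levels with $\ell^{24}\le N_j\le n^2$. For $\Pall$, let $H_j$ be the detector of Lemma~\ref{lem:hash}, with $G$ the largest power of two not exceeding $(V/\ell)\wedge N_j\wedge n$. For the density models, let $H_j$ be the detector of Lemma~\ref{lem:code} with $W=(V/\ell)\wedge\sqrt{n\wedge N_j}\ge\ell^{12}$. With $I_j(x)$ the cube of level $j$ containing $x$, define
\[
\F=\Big\{x\mapsto\sum_{j=j_0}^Jh^{(j)}_{I_j(x)}\,\chi_j(x)\ :\ h^{(j)}\in H_j,\ \chi_j\in\mathcal M_j\Big\}.
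\]
Then $\log_2|\F|\le C(\log n)(V/\ell+\log n)\le V$. Let $U^{j,\chi}$ be the vector with coordinates $\int_I\chi\,d\Delta_n$. The choices at different levels are free and each $H_j$ is symmetric, so
\[
\|\Delta_n\|_\F=\sum_j\max_{\chi\in\mathcal M_j}\|U^{j,\chi}\|_{H_j}.
\]

\emph{The test.} Suppose that $a_j$ is at least the sensitivity of $H_j$ for some $j$. We show that the test rejects w.h.p.

First let the two sample sizes be independent $\mathrm{Poi}(n)$ variables, with $\Delta_n=\sum\delta_{X_i}-\sum\delta_{Y_i}$. Then $U^{j,\chi}\sim\mathrm{Sk}(m^{(j)},\gamma)$, where
\[
m^{(j)}_I=n(\rP+\rQ)(I),\qquad\gamma_I=n\int_I\chi\,d(\rP-\rQ).
\]
If the observations are relabelled by fair coins, the law becomes $\mathrm{Sk}(m^{(j)},0)$. The vector $m^{(j)}$ does not depend on $\chi$, and in the density models its entries are at most $2^{d+1}Ln/N_j$. Let $t_j$ be the corresponding number in \eqref{eq:det}, and let $t^*=\sum_jt_j+J$. W.h.p.\ the relabelled statistic is at most $t^*$, while the observed statistic is at least $t^*-2J+\ell>t^*$.

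Now condition on both sample sizes being $n$ and on the relabelling being balanced. This event has probability at least $cn^{-3/2}$, so both conclusions still hold w.h.p. Under this conditioning, the data have their original law and the relabelling is uniform. By Markov's inequality, the permutation threshold for $\|\Delta_n\|_\F$ exceeds $t^*$ with probability at most $e^{-c\ell}/\alpha$. The power is therefore at least $1-1/n$.

\emph{The rate.} It remains to show that $D_\beta(\rP,\rQ)\le\ell^Cr(n,V)$ if every $a_j$ is below the sensitivity of $H_j$. In each case below, $a_j\le\ell^Cb(N_j)$ for an explicit function $b$, and in particular $a_{j_0}\le\ell^Cn^{-1/2}$. We use that a maximum of powers of $N$ on an interval is attained at an endpoint.

For $\Pall$, put $N^*=n\sqrt{V\wedge n}$. Here $b(N)^2=(\sqrt N/n)\vee(N/N^*)$. On $[1,N^*]$ we have $N^{-\beta/d}b(N)\le n^{-1/2}\vee(N^*)^{-\beta/d}=r(n,V)$. For $N_j>N^*$ use $a_j\le2$. Then \eqref{eq:multi} with $j_1=J$ gives the claim.

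For the density models, put $V'=V\wedge\sqrt n$. Here
\[
b(N)^2=\frac{\sqrt N}n\vee\frac N{nV}\quad\text{for }N\le n,\qquad b(n^{1+u})^2=V'^{\,u-1}\quad\text{for }0\le u\le1 .
\]
On $[n,n^2]$ the function $b$ is a constant times a power of $N$. So the maximum of $N^{-\beta/d}b(N)$ on $[1,n^2]$ is attained at $1$, $n$ or $n^2$, and equals
\[
n^{-1/2}\vee n^{-\beta/d}V'^{-1/2}\vee n^{-2\beta/d}.
\]
When $V'=\sqrt n$, the middle term is the geometric mean of the other two. The maximum is thus $r(n,V)$ for $\mathcal P_0$, and \eqref{eq:multi} with $j_1=J$ gives the claim.

For $\mathcal P_s$ with $s\ge d/4$, take $N_s$ from \eqref{eq:Nstar} and put $\eta_0=N_s^{-1/d}$. Then $b(N_s)=\eta_0^s$ and $r(n,V)=\eta_0^{s+\beta}\vee n^{-1/2}$. Apply \eqref{eq:multi} with the largest $j_1$ such that $N_{j_1}\le N_s$, and then \eqref{eq:interp} with $\eta=\ell\eta_0$. This gives
\[
D_\beta\le\ell^Cr(n,V)+C\eta_0^\beta\|\rP-\rQ\|_1\le\ell^Cr(n,V)+C\ell^{-\beta}D_\beta+C\ell^s\eta_0^{s+\beta}.
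\]
For large $n$ the middle term is at most $D_\beta/2$, and the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

For (i), equate the first term of $r(n,V)$ with $r(n,\infty)$, and use Theorems~\ref{thm:lower} and~\ref{thm:upper} with Proposition~\ref{prop:dim}(i). If $\beta\ge d/2$, the first term is already at most $n^{-1/2}$ at $V=1$.

For (ii), the stated rate is $\eta_0^s$, where $\eta_0=N_s^{-1/d}$. The lower bound follows from the first inequality in \eqref{eq:sep} with $N=N_s$. For the upper bound, apply Theorem~\ref{thm:upper} with $\beta=d/4$, for which $r(n,V)=\eta_0^{s+\beta}$. If the power is below $1-1/n$, then $D_\beta\le\ell^C\eta_0^{s+\beta}$. By \eqref{eq:interp} with $\eta=\eta_0$, this implies $\|\rP-\rQ\|_1\le\ell^C\eta_0^s$. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Acharya, J., Canonne, C., Han, Y., Sun, Z., and Tyagi, H. (2020). Domain compression and its application to randomness-optimal distributed goodness-of-fit. \emph{COLT}.

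Barbour, A. D., and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, 95.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J.\ Mach.\ Learn.\ Res.}, 20.

Canonne, C., and Sun, Y. (2022). Optimal closeness testing of discrete distributions made (complex) simple. Preprint.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Ann.\ Probab.}, 47.

Choi, I., and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

De, A., Nadimpalli, S., and Servedio, R. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

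Diakonikolas, I., Gouleakis, T., Kane, D., Peebles, J., and Price, E. (2021). Optimal testing of discrete distributions with high probability. \emph{STOC}.

Diakonikolas, I., and Kane, D. (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. \emph{Theory Comput.\ Syst.}, 48.

Gerber, P. R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

Gerber, P. R., Jiang, T., Polyanskiy, Y., and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{J.\ Mach.\ Learn.\ Res.}, 13.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab.\ Appl.}, 31.

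Kane, D. (2014). The average sensitivity of an intersection of half spaces. \emph{STOC}. arXiv:1309.2987.

Mendelson, S., and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Invent.\ Math.}, 152.

Mukherjee, S., and Sriperumbudur, B. K. (2025). Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1807.

Park, Y., Kim, K., Kong, I., and Kim, Y. (2025). ReLU integral probability metric and its applications. arXiv:2504.18897.

Park, Y., and Kim, Y. (2026). A nonparametric two-sample test using a parametric integral probability metric. arXiv:2606.16941.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Tang, R., and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. \emph{AISTATS}, PMLR 206.

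Wang, J., Chen, M., Zhao, T., Liao, W., and Xie, Y. (2023). A manifold two-sample test study: integral probability metric with neural networks. \emph{Inf.\ Inference}, 12.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans.\ Amer.\ Math.\ Soc.}, 133.

\endgroup
\end{document}
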